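\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\hat l}
\newcommand{\bp}{\mathbf p}
\newcommand{\Qst}{Q_{\rm st}}
\newcommand{\Qfs}{Q_{\rm fs}}
\newcommand{\bQfs}{\overline Q_{\rm fs}}

\title{Gradient minimization from samples: tight dependence on the lower curvature and a parameter-free method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of sample evaluations needed to reach $\|\nabla f(x)\|\le\eps$ for $f=\E F(\cdot;\xi)$. Every $F(\cdot;\xi)$ has curvature in $[-\hl,L]$, the objective has lower curvature $l\le\hl\le L$, and the initial gap is at most $\Delta$. For all randomized algorithms, in sufficiently high dimension and with $l\Delta/\eps^2$ above a universal constant, we prove the following lower bounds:
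a) with gradient variance $\sigma^2$, a bound of order
$\sqrt{Ll}\,\Delta/\eps^2+\min\{l\Delta\sigma^2/\eps^4,\ \sqrt{L\hl}\,\Delta\sigma/\eps^3\}$;
b) for an average of $n$ functions, a bound of order
$n\sqrt{L_n\min\{l,L_n\}}\,\Delta/\eps^2$, where $L_n=\max\{L/n,\sqrt{L\hl/n}\}$.
We attain a) for all $L,\hl,l$, and we attain b) when $\hl=l$, when $\hl=L$, and when $l\ge L_n$. In each case the match is up to a universal factor and an additive term of lower order as $\eps\to0$. The same leading terms, with no logarithmic factor, are attained by a method that is given only a starting point and an evaluation budget. It knows none of $L,\hl,l,\Delta,\sigma,\eps$. The methods use sample values as well as gradients, and evaluate a sample at more than one point.
\end{abstract}

\section{Introduction}

We want to find a point $\hat x$ with $\|\nabla f(\hat x)\|\le\eps$ for the problem
\begin{equation}\label{eq:problem}
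\inf_{x\in\R^d}\{f(x):=\E F(x;\xi)\},
\end{equation}
starting from $x_0$ with $f(x_0)-\inf f\le\Delta$. We say that a differentiable function $h$ has \emph{curvature in} $[-a,b]$ if $h+a\|\cdot\|^2/2$ and $b\|\cdot\|^2/2-h$ are convex, where the norm is Euclidean. Our standing assumption is
\begin{equation}\label{eq:class}
\text{each $F(\cdot;\xi)$ has curvature in $[-\hl,L]$,\quad $f$ has curvature in $[-l,L]$,\quad $0<l\le\hl\le L$.}
\end{equation}
Two cases are classical. If $\hl=L$, the samples are only assumed to be $L$-smooth. If $\hl=l$, each sample is as close to convex as the objective, as with convex losses and a weakly convex penalty.

An \emph{evaluation} returns $F(x;\xi)$ and $\nabla F(x;\xi)$. In the \emph{finite-sum model}, $\xi$ is uniform on $[n]=\{1,\dots,n\}$ and the algorithm chooses the index. In the \emph{stochastic model}, the algorithm draws independent copies of $\xi$ and may evaluate each of them repeatedly. There we assume $\E\nabla F(x;\xi)=\nabla f(x)$ and $\E\|\nabla F(x;\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$. We ask two questions: a) how does the number of evaluations depend on the three curvature constants, and b) does the algorithm have to know them?

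For exact gradients, Lan, Ouyang and Zhang \cite{LOZ} obtained the leading term $\cO(1)\sqrt{Ll}\,\Delta/\eps^2$, and did so without knowledge of $L$ or $l$. For sampled gradients the known bounds leave polynomial gaps.

Consider first finite sums, and omit the factor $\Delta/\eps^2$. Recursive gradient estimates give $\sqrt nL$ \cite{SPIDER,PAGE}. Up to logarithms, proximal methods give $nl+n^{3/4}\sqrt{Ll}$ in general (see \cite{Natasha,KatX}) and $nl+\sqrt{nLl}$ if $\hl=l$ \cite{LanYang}. Further gains from a small $\hl$ appear in \cite{AZY,Natasha}, and Condat and Richt\'arik \cite{CR} showed that the PAGE method of \cite{PAGE} itself speeds up as $\hl$ decreases.

On the other side, Zhou and Gu \cite{ZhouGu} proved the lower bound $\min\{\sqrt nL,n^{3/4}\sqrt{Ll}\}$ for linear-span methods, but with summands that are $L$-smooth only in mean square. For individually smooth summands, their bound and that of \cite{HXZ} are only $\min\{L,\sqrt{nLl}\}$. The bound $\sqrt nL$ for $l=\hl=L$ is due to a recent construction of Peng et al., which we know through its account and extension in \cite{QZhou}. We do not claim that case as new.

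In the stochastic model, Allen-Zhu \cite{SGD4} obtained the term $l\Delta\sigma^2/\eps^4$ up to logarithms, and recursive estimates give $L\Delta\sigma/\eps^3$ \cite{SPIDER}. Arjevani et al.\ \cite{ACDFSW} proved lower bounds of order $\eps^{-4}$ under bounded variance and $\eps^{-3}$ under mean-square smoothness. These lower bounds do not separate the upper from the lower curvature of the samples.

As for unknown parameters, grid search attains the tuned rate of stochastic gradient descent up to logarithmic factors \cite{AK,KJ,Zhao}. Splitting the budget evenly over a grid multiplies the leading term by the size of the grid. The method of \cite{LOZ} avoids such a factor, but its tests use exact values and gradients.

Our contributions are as follows. Put $L_n=\max\{L/n,\sqrt{L\hl/n}\}$ and
\begin{equation}\label{eq:Q}
\begin{gathered}
\Qst=\sqrt{Ll}+\min\Big\{\frac{l\sigma^2}{\eps^2},\ \frac{\sqrt{L\hl}\,\sigma}{\eps}\Big\},\\
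\Qfs=n\sqrt{L_n\min\{l,L_n\}},\qquad
\bQfs=\min\Big\{\sqrt{nL\hl},\ n^{3/4}\sqrt{Ll}\Big\}.
\end{gathered}
\end{equation}

First, suppose that $l\Delta/\eps^2$ exceeds a universal constant. We prove that in high dimension every randomized algorithm needs $\Omega(\sigma^2/\eps^2+\Qst\Delta/\eps^2)$ evaluations in the stochastic model, and $\Omega(n+\Qfs\Delta/\eps^2)$ in the finite-sum model (Theorem~\ref{thm:lower}). This holds for all triples in \eqref{eq:class}. The leading finite-sum term is $n$ times the bound of \cite{LOZ} for an $L_n$-smooth function. In the two classical cases,
\[
\Qfs=\sqrt{nLl}\ \text{ if }\hl=l,\qquad \Qfs=\min\{\sqrt nL,\ n^{3/4}\sqrt{Ll}\}\ \text{ if }\hl=L.
\]
The construction also shows that the factor $n^{3/4}$ is necessary for convex averages of individually smooth functions (Theorem~\ref{thm:convex}).

Second, we prove upper bounds with leading terms $\cO(1)\Qst\Delta/\eps^2$ and $\cO(1)\bQfs\Delta/\eps^2$ (Theorem~\ref{thm:upper}). These use existing methods as building blocks. The stochastic bound matches the lower bound for all $L,\hl,l$. For finite sums, $\bQfs=\Qfs$ if $\hl=l$, $\hl=L$ or $l\ge L_n$. We do not match the lower bound in the remaining finite-sum cases.

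Third, we attain the same leading terms without knowing $L,\hl,l,\Delta,\sigma$ or $\eps$ (Theorem~\ref{thm:pf}). The search over the parameters affects only an additive term, of lower order as $\eps\to0$.

\subsection{Organization of the paper}
Sections~\ref{sec:rg} and~\ref{sec:prox} assume that the parameters are known. They build a routine that either decreases $f$ at a prescribed rate or finds a small gradient. Section~\ref{sec:pf} turns this routine into a parameter-free method. Section~\ref{sec:lower} proves the lower bounds and can be read independently. Section~\ref{sec:end} lists what remains open.

\section{Minimizing gradient by recursive estimates}\label{sec:rg}

Algorithm~\ref{alg:rg} is a variant of PAGE \cite{PAGE}, which builds on \cite{SARAH,SPIDER}. In the finite-sum model, let $\bar m=n$ and let a \emph{refresh} compute $\nabla f$ exactly. In the stochastic model, let a refresh average $\bar m=\max\{1,\lceil10^5\sigma^2/\eps^2\rceil\}$ new sample gradients. In both models a refresh is unbiased, with mean square error at most $s^2:=10^{-5}\eps^2$. For an integer $K$, set
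\[
\eta=\frac{10^{-4}}{L+\sqrt{\bar mL\hl}},\qquad \Theta=\frac{K\eps^2}{100},\qquad \omega_t=\min\{t,\bar m\}+2 .
\]

\begin{algorithm}[h]
\caption{Recursive gradient estimates with a stopping rule}\label{alg:rg}
\begin{algorithmic}
\Require A point $x$ and an integer $K$.
\State Set $x^0=x$ and obtain $v_0$ by a refresh at $x^0$.
\For{$t=0,\dots,K-1$}
\State If $\sum_{k\le t}\|v_k\|^2\ge\Theta$, choose $\vartheta\in(0,1]$ with $\sum_{k<t}\|v_k\|^2+\vartheta\|v_t\|^2=\Theta$,
\State \quad and \textbf{terminate} with $y=x^t-\vartheta\eta v_t$ and $z=x$.
\State Set $x^{t+1}=x^t-\eta v_t$. With probability $3/\omega_{t+1}$, obtain $v_{t+1}$ by a refresh at $x^{t+1}$.
\State Otherwise draw $\xi$ and set $v_{t+1}=v_t+\nabla F(x^{t+1};\xi)-\nabla F(x^t;\xi)$.
\EndFor
\State Output $y=x$ and $z=x^t$, with $t$ uniform on $\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

The gain from a small $\hl$ in this recursion is the observation of \cite{CR}, and the use of cocoercivity below goes back to \cite{AZY,SARAH}. We add frequent early refreshes and a stopping rule. Together they give a guarantee that does not depend on $\|\nabla f(x)\|$.

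\begin{proposition}\label{pro:rg}
Let $K\ge\bar m\ln(\bar m+2)$. For every $x$, with probability at least $3/4$, Algorithm~\ref{alg:rg} uses at most $100K$ evaluations and either $\|\nabla f(z)\|\le\eps/2$, or
\[
f(y)\le f(x)-\eta K\eps^2/400\quad\text{and}\quad\|y-x\|\le\eta K\eps/10 .
\]
\end{proposition}

\begin{proof}
Let $u=-\eta v_t$ and $g=\nabla F(x^t+u;\xi)-\nabla F(x^t;\xi)$. The function $F(\cdot;\xi)+\hl\|\cdot\|^2/2$ is convex and $(L+\hl)$-smooth. Cocoercivity of its gradient gives
\[
\|g\|^2\le(L-\hl)\langle g,u\rangle+L\hl\|u\|^2 .
\]
Put $a=(L-\hl)\eta$ and $b=a/(2-a)\in[0,L\eta]$. Substituting $-2\langle g,v_t\rangle=\|v_t\|^2-\|v_t+g\|^2+\|g\|^2$, we get
\begin{equation}\label{eq:telescope}
\|g\|^2+b\|v_t+g\|^2\le(b+2L\hl\eta^2)\|v_t\|^2 .
\end{equation}

Write $e_t=v_t-\nabla f(x^t)$ and $W_t=\|e_t\|^2+b\|v_t\|^2$, and let $\E_t$ denote expectation given the history up to $v_t$. Without a refresh, $e_{t+1}=e_t+g-\E_tg$. By \eqref{eq:telescope}, the conditional mean of $W_{t+1}$ is then at most $W_t+2L\hl\eta^2\|v_t\|^2$. With a refresh it is at most
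\[
2s^2+b\|\nabla f(x^{t+1})\|^2\le2s^2+2b\|e_t\|^2+8b\|v_t\|^2 .
\]
Since $\omega_{t+1}-3\le\omega_t-2\le\bar m$ and $6b\le1$, the two cases combine to
\[
\E_t[\omega_{t+1}W_{t+1}]\le(\omega_t-1)W_t+(2\bar mL\hl\eta^2+24b)\|v_t\|^2+6s^2 .
\]

Let $\tau\le K-1$ be the index of the last pass through the loop. It is a stopping time, and $\sum_{t<\tau}\|v_t\|^2<\Theta$. We sum the last display over $t<\tau$. On $\{\tau\ge1\}$ the initial term satisfies $\omega_0W_0\le2\|e_0\|^2+2b\Theta$, and on $\{\tau=0\}$ the only error is $\|e_0\|^2$. Hence
\[
\E\sum_{t\le\tau}\|e_t\|^2\le(2\bar mL\hl\eta^2+26b)\Theta+6Ks^2\le\Theta/100 .
\]
Thus $\sum_{t\le\tau}\|e_t\|^2\le\Theta/5$ with probability at least $0.95$. Assume this event.

For $\vartheta\in(0,1]$, smoothness and Young's inequality give
\[
f(x^t-\vartheta\eta v_t)\le f(x^t)-0.4\,\vartheta\eta\|v_t\|^2+\eta\|e_t\|^2/2 .
\]
If the algorithm terminates inside the loop, summation yields $f(y)\le f(x)-\eta\Theta/4$. Also $\|y-x\|\le\eta\sqrt{K\Theta}$ by the Cauchy--Schwarz inequality. Otherwise $\sum_{t<K}\|\nabla f(x^t)\|^2\le2.4\,\Theta$, so the random choice gives $\|\nabla f(z)\|>\eps/2$ with probability at most $0.096$.

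Finally, the expected number of evaluations is at most $\bar m+2K+\bar m(3\ln(\bar m+2)+3K/\bar m)\le9K$. It exceeds $100K$ with probability at most $0.09$. The three failure probabilities add up to less than $1/4$.
\end{proof}

\section{Minimizing gradient by proximal steps}\label{sec:prox}

When $l$ is small it is better to solve convex subproblems. We solve them only roughly while $f$ decreases, and make the gradient small once, at the end. We use three published results. The first two assume unbiased gradients with variance at most $\sigma^2$.
\begin{itemize}
\item[(F1)] \cite{Lan12} Let $h$ be convex and $H$-smooth. With $N$ stochastic gradients one can minimize $h$ over a ball of radius $r$ to expected error $\cO(1)(Hr^2/N^2+\sigma r/\sqrt N)$.
\item[(F2)] \cite[Theorem 1]{Foster} Let $h$ be $H$-smooth and $\lambda$-strongly convex with $H\ge3\lambda$, and let its minimizer be within distance $r$ of the starting point. One can reach $\E\|\nabla h(z)\|\le\eps'$ with
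\[
\cO(1)\Big[\Big(\sqrt{\tfrac H\lambda}+\sqrt{\tfrac{Hr}{\eps'}}+\big(\sqrt{\tfrac H\lambda}\,\tfrac{\sigma}{\eps'}\big)^{2/3}\Big)\log\tfrac H\lambda+\tfrac{\sigma^2}{\eps'^2}\log^3\tfrac H\lambda\Big]
\]
stochastic gradients.
\item[(F3)] Let $h=\frac1n\sum_ih_i+\frac\lambda2\|\cdot-x\|^2$, where the $h_i$ are $H$-smooth and have a convex average. One can reduce the expected optimality gap by a factor $\rho\ge2$ with $\cO(b\log\rho)$ expected evaluations. Here $b=n+\sqrt{nH/\lambda}$ if every $h_i$ is convex \cite{Kat}, and $b=n+n^{3/4}\sqrt{H/\lambda}$ in general \cite{KatX}.
\end{itemize}

We consider three choices of $(\lambda,b)$. The first is for the stochastic model and the other two are for finite sums:
\begin{equation}\label{eq:choices}
\big(l,\ \sqrt{L/l}+\sigma^2/\eps^2\big),\qquad\big(\hl,\ n+\sqrt{nL/\hl}\big),\qquad\big(l,\ n+n^{3/4}\sqrt{L/l}\big).
\end{equation}
Let $r=\eps/(8\lambda)$ and $s=\lambda r^2/16$. The function $f_x(u)=f(u)+\lambda\|u-x\|^2$ is $\lambda$-strongly convex and $3L$-smooth. We call $x$ \emph{improvable} if $f(x)-\min_{\|u-x\|\le r}f_x(u)\ge2s$.

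\begin{lemma}\label{lem:step}
For each choice in \eqref{eq:choices} and every $x$, the following hold.
\begin{itemize}
\item[a)] With $\cO(b)$ evaluations one can compute $x^+$ with $\|x^+-x\|\le r$ and
\[
\E\big(f(x^+)-f(x)+s\,\mathbf 1\{x\text{ is improvable}\}\big)_+\le s/400 .
\]
\item[b)] With $\cO(b\log^3(3L/\lambda))$ evaluations one can compute a point $z$ such that, if $x$ is not improvable, $\|\nabla f(z)\|\le\eps/2$ with probability at least $0.95$.
\end{itemize}
\end{lemma}

\begin{proof}
a) In the stochastic model, apply (F1) to $f_x$ on the ball of radius $r$ about $x$, with expected error $s/400$, and use $f\le f_x$.

For finite sums let $G=f(x)-\min f_x$. By (F3) and Markov's inequality, $\cO(b)$ evaluations give $u$ with $f_x(u)-\min f_x\le G/2$ with probability at least $399/400$. Put $x^+=x+t(u-x)$ with $t=\min\{1,r/\|u-x\|\}$. Replace $x^+$ by $x$ if $f(x^+)>f(x)$; this test costs $2n$ evaluations.

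It suffices to show that $f(x^+)\le f(x)-s$ if the solver succeeds and $x$ is improvable. By convexity of $f_x$, the decrease is at least $tG/2$. If $t=1$, this is at least $s$. If $t<1$, strong convexity gives $\|u-x\|\le(1+\sqrt2)\sqrt{G/\lambda}$, and so $tG/2\ge\lambda r\|u-x\|/12\ge s$.

b) Let $x$ not be improvable. By strong convexity, the minimizer $\bar x$ of $f_x$ on the ball satisfies $\|\bar x-x\|<r/2$. It is therefore the global minimizer, and $G<2s$. We can find $z$ with $\|\nabla f_x(z)\|\le\eps/12$ with probability $0.95$ at the stated cost. In the stochastic model this follows from (F2), because $(\sqrt{L/\lambda}\,\sigma/\eps)^{2/3}\le b$. For finite sums it follows from (F3) with $\rho=\cO(L/\lambda)$, because $\|\nabla f_x\|^2\le6L(f_x-\min f_x)$. For such $z$ we have $\|z-\bar x\|\le\eps/(12\lambda)$, and hence $\|\nabla f(z)\|\le\eps/12+2\lambda\|z-x\|\le\eps/2$.
\end{proof}

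In the rest of this section and in the next, let
\[
(Q,m)=(\Qst,\ 1+\sigma^2/\eps^2)\quad\text{or}\quad(Q,m)=(\bQfs,\ n),
\]
according to the model. Write $\bp=(L,\hl,l,\sigma)$, with $\sigma$ omitted for finite sums.

\begin{proposition}\label{pro:run}
There are a universal constant $C_1\ge1$ and a routine $(y,z)=\mathrm{Run}(x,\bp,\eps,B)$, using at most $B$ evaluations, with the following property. Suppose that the problem satisfies our assumptions with the constants $\bp$, and that $B\ge C_1(m+Q/l)\ln^3(3mL/l)$. Then for every $x$, with probability at least $3/4$, either $\|\nabla f(z)\|\le\eps/2$, or
\begin{equation}\label{eq:descent}
f(y)\le f(x)-\delta\quad\text{and}\quad\|y-x\|\le C_1^2\delta/\eps,\qquad\text{where }\delta=\delta(\bp,\eps):=\frac{B\eps^2}{C_1Q}.
\end{equation}
\end{proposition}

\begin{proof}
For a choice in \eqref{eq:choices}, spend half of the budget on $K\asymp B/b$ consecutive steps from Lemma~\ref{lem:step}a), and let $y$ be the last point. Apply Lemma~\ref{lem:step}b) at one of the $K$ centers, chosen uniformly, to get $z$. Always $\|y-x\|\le Kr$.

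With probability at least $0.95$, the positive parts in Lemma~\ref{lem:step}a) add up to at most $Ks/20$. If at least $K/10$ centers are improvable, this gives $f(y)\le f(x)-Ks/20$. If fewer are improvable, $z$ fails with probability at most $0.15$. This proves the statement with $b\lambda$ in place of $Q$ in \eqref{eq:descent}. Proposition~\ref{pro:rg} with $K=\lfloor B/100\rfloor$ proves it with $L+\sqrt{\bar mL\hl}$ in place of $Q$.

It remains to choose a method whose constant is within a universal factor of $Q$.
\begin{itemize}
\item In the stochastic model, use the first choice in \eqref{eq:choices} if $l\sigma/\eps\le\sqrt{L\hl}$. Otherwise $\sigma/\eps\ge\sqrt{L/\hl}$, so $L\le\sqrt{L\hl}\,\sigma/\eps$, and we use Algorithm~\ref{alg:rg}.
\item For finite sums with $Q=\sqrt{nL\hl}$, use Algorithm~\ref{alg:rg} if $L\le n\hl$, and the second choice in \eqref{eq:choices} otherwise.
\item For finite sums with $Q<\sqrt{nL\hl}$, we have $l<L/\sqrt n$ and hence $nl\le Q$. Use the third choice.
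\end{itemize}
In every case the assumption on $B$ covers the minimal budget of the method. If the budget is too small or runs out, the routine returns $(x,x)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Given $\bp$, $\Delta$ and $\eps$, one can find $\hat x$ such that $\|\nabla f(\hat x)\|\le\eps$ with probability at least $3/4$ using
\[
\cO(1)\big[Q\Delta/\eps^2+(m+Q/l)\log^3(3mL/l)\big]
\]
evaluations.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{pro:run} at $x_0$ with $B$ so large that $\delta>\Delta$. Then \eqref{eq:descent} is impossible.
\end{proof}

For fixed $\bp$, $\Delta$ and $n$, the second term is of lower order as $\eps\to0$.

\section{Parameter-free algorithm}\label{sec:pf}

A guess $\bp$ promises a decrease $\delta(\bp,e)$ per run at accuracy $e$, and this promise can be tested. We try the guesses in decreasing order of their promises, and all of them work on the same iterate. A wrong guess that keeps its promise is at least as useful as the correct one. A guess that breaks its promise too often is dropped. The up-and-down count of successes is in the spirit of \cite{CS}, and halving the target accuracy is suggested in \cite{LOZ}.

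Given a budget $N$ and an integer $q\ge2$, by default $q=\lceil\log_2N\rceil^2$, put
\[
\mathcal G=\{2^j:|j|\le q\},\qquad R=4q(2q+1)^5,\qquad B=\lfloor N/(4R)\rfloor .
\]
A \emph{guess} is a vector $\bp$ with entries in $\mathcal G$ and $l\le\hl\le L$. To \emph{estimate} $\|\nabla f(z)\|$ or $f(y)-f(x)$ in the stochastic model, we draw $64q$ groups of $\lfloor B/(64q)\rfloor$ new samples. We compute the quantity for the average of each group and take a median. For finite sums we compute both quantities exactly. If $B$ is too small for these operations, the method outputs $x_0$.

\begin{algorithm}[h]
\caption{Parameter-free gradient minimization from samples}\label{alg:pf}
\begin{algorithmic}
\Require Initial point $x_0$ and budget $N$.
\State Set $x=\hat x=x_0$ and $\hat g=\infty$. Stop as soon as $R$ trials have been completed.
\For{$e\in\mathcal G$ in decreasing order}
\For{each guess $\bp$, in decreasing order of $\delta=\delta(\bp,e)$}
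\State Set $\text{credit}=2q$.
\While{$\text{credit}>0$ and $\hat g>e$}\Comment{one trial}
\State Set $(y,z)=\mathrm{Run}(x,\bp,e,B)$.
\State Estimate $\|\nabla f(z)\|$. If the estimate is below $\hat g$, store it in $\hat g$ and set $\hat x=z$.
\State If $\|y-x\|\le C_1^2\delta/e$ and the estimate of $f(y)-f(x)$ is at most $-\delta/2$,
\State \quad \emph{accept}: set $x=y$ and add $1$ to the credit. Otherwise subtract $1$.
\EndWhile
\EndFor
\EndFor
\State Output $\hat x$.
\end{algorithmic}
\end{algorithm}

A trial costs at most $4B$ evaluations, so the algorithm respects its budget.

\begin{theorem}\label{thm:pf}
There is a universal constant $C$ for which the following holds. Suppose that $l$, $L$, $\eps/2$ and $\sigma$ (or $n$, for finite sums) lie in $[2^{-q},2^q]$, and that
\[
N\ge C\big[Q\Delta/\eps^2+q^9(m+Q/l)\big].
\]
Then the output of Algorithm~\ref{alg:pf} satisfies $\|\nabla f(\hat x)\|\le\eps$ with probability at least $1-2^{-q}$.
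\end{theorem}

\begin{proof}
Let $\bp^*$ be the true constants rounded up to $\mathcal G$, and take $e^*\in\mathcal G\cap(\eps/4,\eps/2]$. This rounding changes $Q$ and $m$ by universal factors. Both are nonincreasing in the accuracy parameter. Since $R=\cO(q^6)$ and $\ln(3mL/l)=\cO(q)$, Proposition~\ref{pro:run} applies to $\bp^*$ for every $e\ge e^*$.

\emph{Estimates.} Integrating along the segment from $x$ to $y$ shows that $F(y;\xi)-F(x;\xi)$ has variance at most $\sigma^2\|y-x\|^2$. Let $\nu=2\sigma/\sqrt{\lfloor B/(64q)\rfloor}$, or $\nu=0$ for finite sums. For large $C$ we have $\nu\le e^*/(4C_1^2)$. By the inequalities of Chebyshev and Hoeffding, a gradient estimate errs by more than $\nu$ with probability at most $\exp(-8q)$. The same bound holds for an error larger than $\nu\|y-x\|$ in a difference estimate. As $2R\exp(-8q)\le2^{-q-1}$, we may assume that all estimates are this accurate.

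Consequently, at every stage $e\ge e^*$:
\begin{itemize}
\item an accepted trial decreases $f(x)$ by at least $\delta/4$;
\item a trial that satisfies \eqref{eq:descent}, with $e$ in place of $\eps$, is accepted;
\item a trial with $\|\nabla f(z)\|\le e/2$ gives $\hat g\le e$ and ends the stage.
\end{itemize}

\emph{The guess $\bp^*$ is not dropped.} Fix $e\ge e^*$. For the $t$-th trial with $\bp^*$, let $X_t=1$ if the conclusion of Proposition~\ref{pro:run} holds, and $X_t=-1$ otherwise. Then $3^{-(X_1+\dots+X_t)}$ is a supermartingale. So the partial sums reach $-2q$ with probability at most $9^{-q}$. Since $(2q+1)9^{-q}\le2^{-q-1}$, we may assume that this happens at no stage $e\ge e^*$. Then the credit of $\bp^*$ stays positive until the stage ends.

\emph{Counting trials.} It follows that every trial at a stage $e\ge e^*$ has $\delta\ge\delta(\bp^*,e)\ge\delta^*:=\delta(\bp^*,e^*)$. At most $4\Delta/\delta^*$ of these trials are accepted. For each pair $(e,\bp)$, rejections exceed acceptances by at most $2q$. These stages therefore contain at most
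\[
8\Delta/\delta^*+2q(2q+1)^5=8\Delta/\delta^*+R/2
\]
trials. This is less than $R$ for large $C$, because $RB\ge N/8$. Hence stage $e^*$ ends with $\hat g\le e^*$. Later stages can only decrease $\hat g$, so $\|\nabla f(\hat x)\|\le e^*+\nu\le\eps$.
\end{proof}

We add two remarks. First, with the default $q$, any fixed problem satisfies the hypotheses with $N=\cO(1)Q\Delta/\eps^2$ once $\eps$ is small enough. (If $\sigma=0$, use the valid bound $\sigma=\eps$.) Second, a convex $f$ satisfies \eqref{eq:class} with $l=\eps^2/\Delta$, provided that this is at most $L$ and that $\hl$ is increased to $l$ if necessary. Up to powers of $q$, the same algorithm then needs $\sqrt{L\Delta}/\eps+\sigma^2/\eps^2$ evaluations in the stochastic model. This is the rate of \cite{Foster}, obtained without being told that $f$ is convex.

\section{Lower complexity bounds}\label{sec:lower}

In this section an algorithm is any measurable randomized procedure, defined in every dimension, that makes at most $N$ evaluations and outputs a point. It may know all parameters.

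The hard problem has $T$ consecutive stages, as in \cite{CDHS}. Each stage is a complete $n$-ary tree of depth $M$, and the $i$-th summand holds the edges that lead to $i$-th children. A query to that summand reveals only the $i$-th children of nodes already known. The known nodes are therefore subsequences of the sequence of queried indices. Covering a constant fraction of the deep nodes takes $\Omega(nM)$ queries. The work lies in distributing the edges so that all three curvature bounds hold.

\subsection{The objective function}

Fix integers $n,M,T\ge1$ and a number $\beta\in[1,\sqrt n]$. The letter $C$ denotes universal constants. Give each nonempty word $w$ over $[n]$ of length $|w|\le M$ the weight $\mu_w=1/(Mn^{|w|})$. These weights add up to $1$. We work in the Euclidean space $Z$ of points $z=(k,y)$, where $k\in\R^T$ and $y=(y_{j,w})$, with
\[
\|z\|^2=\|k\|^2+\sum_{j=1}^T\|y_j\|^2,\qquad\|y_j\|^2=\sum_w\mu_wy_{j,w}^2 .
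\]
For a letter $i$, let $y_{\cdot i}=(y_{1,i},\dots,y_{T,i})\in\R^T$, with the standard norm.

Let $Y_1,\dots,Y_M$ be the values of $y_j$ at the prefixes of a uniformly random word of length $M$. Then $\|y_j\|^2=\E\frac1M\sum_rY_r^2$. Define
\[
\cE(y_j)=M\,\E\sum_{r<M}(Y_{r+1}-Y_r)^2 .
\]
The Cauchy--Schwarz inequality gives $\E(Y_r-Y_1)^2\le\cE(y_j)$ for all $r$, and hence
\begin{equation}\label{eq:trace}
\frac1n\sum_iy_{j,i}^2\le2\|y_j\|^2+2\cE(y_j).
\end{equation}

We fix the following smooth functions on $\R$.
\begin{itemize}
\item $\Gamma$ is nondecreasing, with $\Gamma=0$ on $(-\infty,1]$ and $\Gamma=1$ on $[2,\infty)$.
\item $\Phi\ge0$ and $\Lambda$ are nondecreasing with compactly supported derivatives. They satisfy $\Phi'=3$ on $[-1,1]$, $\Lambda=0$ on $(-\infty,1/2]$ and $\Lambda'=6$ on $[1,4]$.
\item If $\beta=1$, then $\zeta\equiv0$. If $\beta>1$, then $\zeta$ is a fixed function with $|\zeta(t)|\le|t|$, $\zeta(t)=0$ for $|t|\le1/4$ and $\zeta(t)=t$ for $|t|\ge1/2$. It acts on vectors coordinatewise.
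\end{itemize}
With the conventions $k_0=4$ and $k_{T+1}=0$, and a constant $\gamma>0$, define for $k,u,v\in\R^T$
\begin{gather*}
S(k)=\sum_j\big[\Gamma(k_{j-1})(1-\Gamma(k_j-2))\big]^2,\qquad H(v)=\Big(1+\sum_j(v_j-1)_+^4\Big)^{1/4},\\
A_j(k)=3\,\Gamma(k_{j-1}-1)\,(1-\Gamma(k_j-1))\,(1-\Gamma(S(k))),\\
P(k,u)=\gamma\beta H(A(k)-u/\beta),\qquad D(k,u)=P(k,u)-P(k,\zeta(u)).
\end{gather*}
The variable $k_j$ records whether stage $j$ is complete. The map $A$ selects the current stage, and $D$ pushes the first level of its tree upwards.

\begin{lemma}\label{lem:D}
The first two derivatives of $A$ have operator norm at most $C$. Those of $D$ have operator norm at most $C\gamma$, and $D\ge-C\gamma$.
\end{lemma}

\begin{proof}
The function $H\ge1$ is the $\ell_4$ norm of a vector of nonnegative convex functions, so it is convex. For $r\le3$ the $r$-th derivative of $H^4$ has norm at most $CH^{4-r}$. Hence the first three derivatives of $H$ are bounded by $C$. Also $\|\nabla H\|\le1$.

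The coordinate $A_j$ vanishes near $k$ unless $k_{j-1}\ge2$ and $k_j\le3$. In that case the $j$-th term of $S(k)$ equals $1$. So near a point with $S<2$, the map $A$ is supported on a single coordinate $j$. The first two derivatives of $S$ are bounded by $C$ there, because each variable occurs in at most two of its squared terms. In the interior of $\{S\ge2\}$ we have $A=0$. The bounds on $A$ follow everywhere by continuity. They imply the claims on $D$ when $\beta=1$.

Let $\beta>1$. For every real $t$ we have $(-t/\beta-1)_+=(-\zeta(t)/\beta-1)_+$. Thus $D=0$ where $A=0$. Where $A$ is supported on coordinate $j$, with $e_j$ the $j$-th unit vector and $\bar\zeta(t)=t-\zeta(t)$,
\[
D(k,u)=-\gamma\bar\zeta(u_j)\int_0^1\partial_jH\Big(A(k)-\frac u\beta+\frac{t\,\bar\zeta(u_j)}\beta e_j\Big)\,dt .
\]
Since $\bar\zeta$ has compact support and $\beta\ge1$, the bounds follow.
\end{proof}

Fix a universal $\gamma\le1/8$ such that the first two derivatives of $D$ have norm at most $1/16$, and put $\theta=\gamma/16$. Define
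\begin{gather*}
c_j=\sum_{|w|>M/2}\mu_w\Gamma(y_{j,w}/\theta),\qquad
V(z)=-\sum_j\big[\Phi(k_j)\big(\Gamma(8c_j)+\Gamma(k_{j+1})\big)+\Lambda(k_j)\big],\\
\phi^\circ(z)=\frac12\|z\|^2+\frac\Xi2\sum_j\cE(y_j)+V(z)+\frac1n\sum_iD(k,y_{\cdot i}).
\end{gather*}
The first two derivatives of $c_j$ are bounded by $C$ in the weighted norm. Hence $\|\nabla^2V\|\le C$. Also $\phi^\circ(0)=0$ and $\phi^\circ\ge-CT$.

\begin{lemma}\label{lem:large}
There is a universal $\Xi\ge2$ such that $\|\nabla\phi^\circ(z)\|>\theta/2$ whenever $k_T\le1$.
\end{lemma}

\begin{proof}
Suppose that $k_T\le1$ and $\|\nabla\phi^\circ(z)\|\le\theta/2$. We have
\[
\partial\phi^\circ/\partial k_j\le k_j-\Phi'(k_j)\big(\Gamma(8c_j)+\Gamma(k_{j+1})\big)-\Lambda'(k_j)+1/16 .
\]
The right-hand side is at most $-1/2$ if $k_j\in[1,4]$. The same is true if $k_j\le1$ and $\Gamma(8c_j)+\Gamma(k_{j+1})\ge1$. So there is $j^*\le T$ with $k_j>4$ for $1\le j<j^*$ and $k_j<1$ for $j\ge j^*$, and
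\begin{equation}\label{eq:front}
A(k)=3e_{j^*},\qquad c_{j^*}<1/4 .
\end{equation}

Fix $j$ and a letter $i$. Let $\langle\cdot\rangle$ be the average over the words that start with $i$, with weights $n\mu_w$. Let $E$ be $\cE(y_j)$ with the random word conditioned to start with $i$. Put
\[
a=y_{j,i},\qquad\psi=-\frac{\partial D}{\partial u_j}(k,y_{\cdot i}),\qquad R_w=\frac1{\mu_w}\frac{\partial\phi^\circ}{\partial y_{j,w}},\qquad\pi_w=-\frac1{\mu_w}\frac{\partial V}{\partial y_{j,w}} .
\]
Then $\langle(y_j-a)^2\rangle\le E$ and $|\psi|\le1/16$. Moreover $0\le\pi_w\le\Pi$ for a universal $\Pi$, and $\pi_w=0$ unless $y_{j,w}\in[\theta,2\theta]$. Let $\rho_{j,i}^2=\langle R^2\rangle$, so that $\frac1n\sum_{i,j}\rho_{j,i}^2\le\theta^2/4$. Call $i$ \emph{good} if $\rho_{j,i}\le\theta$ for all $j$. At least $3n/4$ letters are good.

Let $i$ be good. We differentiate $\phi^\circ$ along the directions $1$ and $y_j-a$, both restricted to the words of stage $j$ that start with $i$. This gives
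\begin{equation}\label{eq:tests}
\langle y_j\rangle=\psi+\langle\pi\rangle+\langle R\rangle,\qquad
\Xi E=\langle(R+\pi-y_j)(y_j-a)\rangle\le(\theta+\Pi+|a|)\sqrt E .
\end{equation}
The first identity yields $|a|\le1/16+\Pi+\theta+\sqrt E$. The second then yields $(\Xi-1)\sqrt E\le2\Pi+1$. Choose $\Xi$ so large that this forces $\sqrt E\le\theta$ and $64\Pi E\le\theta$.

By \eqref{eq:tests}, $a\ge\psi-2\theta\ge-1/4$. If $a>1/4$, Chebyshev's inequality gives $\langle\pi\rangle\le64\Pi E\le\theta$. Then $a\le1/16+3\theta<1/4$, a contradiction. Thus $|y_{j,i}|\le1/4$ for every $j$.

Now take $j=j^*$. By \eqref{eq:front}, coordinate $j^*$ of $A(k)-y_{\cdot i}/\beta$ is at least $2$, and all others are below $1$. Also $\zeta'(a)=0$. Hence $\psi\ge2^{-3/4}\gamma\ge8\theta$, and $a\ge6\theta$. By Chebyshev's inequality, the words with $y_{j^*,w}<2\theta$ have conditional weight at most $1/16$. The words longer than $M/2$ have conditional weight at least $1/2$. Summing over good letters gives $c_{j^*}\ge\frac34\cdot\frac7{16}>\frac14$, contrary to \eqref{eq:front}.
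\end{proof}

\subsection{The summands}

An \emph{edge} $e=(j,w,i)$, with $1\le|w|<M$, has label $i$, end values $p_e=y_{j,w}$ and $q_e=y_{j,wi}$, and weight $\nu_e=\Xi M^2\mu_{wi}$. Then $\Xi\sum_j\cE(y_j)=\sum_e\nu_e(p_e-q_e)^2$. Let $\kappa=2\Xi M^2$. Each of $\sum_e\nu_ep_e^2$ and $\sum_e\nu_eq_e^2$ is at most $\kappa\|z\|^2/2$. So there are numbers $r_\alpha\ge0$, indexed by the coordinates of $z$, with
\begin{equation}\label{eq:iso}
\kappa\|z\|^2=\sum_e\nu_e(p_e^2+q_e^2)+\sum_\alpha r_\alpha z_\alpha^2 .
\end{equation}

To hide coordinates from a randomized algorithm, we switch off the terms whose variables are tiny. We do so over many scales, so that the curvature is barely disturbed. For small $\eta>0$, let $\tau=\eta\exp(-1/\eta)$ and
\begin{gather*}
s(t)=t^2\,\Gamma(t^2/\tau^2),\qquad\chi(s)=\Gamma(\eta\ln(s/\tau^2)),\qquad\chi(0)=0,\\
\chi_\alpha=\chi(s(z_\alpha)),\qquad\chi_e=\chi(s(p_e)+s(q_e)),\qquad\tilde\chi_e=\chi(s(q_e))\le\chi_e .
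\end{gather*}
Define
\begin{align*}
2G_i&=\sum_\alpha(1-\chi_\alpha)r_\alpha z_\alpha^2+\sum_e\nu_e\Big[(1-\beta\chi_e)p_e^2+\Big(1-\frac{\tilde\chi_e}\beta\Big)q_e^2\Big]
+\frac n\beta\sum_{e\text{ with label }i}\nu_e\chi_e(\beta p_e-q_e)^2,\\
\phi_i&=\frac12\|z\|^2+G_i+V+P(k,y_{\cdot i})-\frac1n\sum_{i'}P(k,\zeta(y_{\cdot i'})),\qquad\phi=\frac1n\sum_i\phi_i .
\end{align*}
Below, $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly in the point, for fixed $n,M,T,\beta$. Put $\beta_-=1$ if $\beta=1$, and $\beta_-=\beta M^2$ otherwise.

\begin{lemma}\label{lem:curv}
We have $\phi=\phi^\circ+o(1)$ and $\nabla\phi=\nabla\phi^\circ+o(1)$. For small $\eta$, $\nabla^2\phi\succeq-CI$, and each $\phi_i$ has curvature in $[-C\beta_-,\,CnM^2/\beta]$.
\end{lemma}

\begin{proof}
Where $\chi_e$ is not locally constant, $s(p_e)+s(q_e)$ is within a factor $3$ of $\varrho^2:=p_e^2+q_e^2$. So its first two derivatives in $(p_e,q_e)$ are at most $C\eta/\varrho$ and $C\eta/\varrho^2$. Moreover $\chi_e=1$ if $\varrho^2\ge5\eta^2$. Let $B$ be a quadratic form in $(p_e,q_e)$. It follows that $\chi_eB-B$ and its gradient are $o(1)$, and that $\nabla^2(\chi_eB)=\chi_e\nabla^2B+o(1)$. The same holds for the cutoffs of one variable. We may therefore treat the cutoffs as constants in $[0,1]$ when computing Hessians.

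The average $G$ of the $G_i$ satisfies
\[
2G=\sum_\alpha(1-\chi_\alpha)r_\alpha z_\alpha^2+\sum_e\nu_e\Big[p_e^2+q_e^2-2\chi_ep_eq_e+\frac{\chi_e-\tilde\chi_e}\beta q_e^2\Big].
\]
Setting all cutoffs to $1$ gives $\Xi\sum_j\cE(y_j)$, which proves the first claim. Each bracket is at least $(p_e-q_e)^2/2$. So the second derivative of $G$ in a direction $\dot z=(\dot k,\dot y)$ is at least $\frac\Xi2\sum_j\cE(\dot y_j)-o(1)\|\dot z\|^2$. By Lemma~\ref{lem:D} and \eqref{eq:trace}, that of $\frac1n\sum_iD(k,y_{\cdot i})$ is at least $-\frac18\|\dot z\|^2-\frac18\sum_j\cE(\dot y_j)$. Hence $\nabla^2\phi\succeq-CI$.

We turn to $\phi_i$. With the cutoffs frozen, the first two sums in $2G_i$ together lie between $-(\beta-1)\kappa\|z\|^2$ and $\kappa\|z\|^2$. For $e=(j,w,i)$ we have $n\nu_e=\kappa\mu_w/2=n\kappa\mu_{wi}/2$. So the third sum lies between $0$ and $\kappa(\beta+n/\beta)\|z\|^2$.

Since $H$ is convex and $\|\dot y_{\cdot i}\|^2\le nM\|\dot z\|^2$, the term $P(k,y_{\cdot i})$ has curvature in $[-C\beta,\,C(\beta+nM/\beta)]$. Since $\frac1n\sum_{i'}\|\dot y_{\cdot i'}\|^2\le M\|\dot z\|^2$, the Hessian of the last term of $\phi_i$ has norm at most $C(\beta+M)$. If $\beta=1$, this norm is at most $C$, because $\zeta\equiv0$. Adding these bounds and using $\beta\le n/\beta$ completes the proof.
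\end{proof}

We now describe which coordinates the queries reveal. Let $h=\lfloor nM/48\rfloor+1$, and divide the queries into consecutive blocks of length $h$. Initially nothing is revealed. In block $j$, a query with index $i$ reveals $y_{j,i}$, and it reveals $y_{j,wi}$ for every previously revealed $y_{j,w}$ with $|w|<M$. The last query of block $j$ also reveals $k_j$ and the rest of $y_j$. Put $g_i=\phi_i-(1+\kappa)\|z\|^2/2$.

\begin{lemma}\label{lem:chain}
Let $\tau\le\theta$. Consider a query with index $i$ in block $j\le T$. Let $O$ be the open set on which all coordinates not revealed before this query have absolute value less than $\tau$. On $O$ we have $c_j\le1/8$, and $g_i$ depends only on the coordinates revealed up to and including this query.
\end{lemma}

\begin{proof}
The query is preceded by $t\le nM/48$ queries of its block. The words of stage $j$ revealed so far are subsequences of their indices. Among the words of length $r>M/2$, they form a fraction at most
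\[
\binom trn^{-r}\le\Big(\frac{\mathrm e\,t}{rn}\Big)^r\le\frac18 .
\]
So $c_j\le1/8$ on $O$, while $c_{j'}=0$ for $j'>j$. Therefore the terms of $V$ with index at least $j$ vanish, and its other terms involve only revealed coordinates.

On $O$, the map $A$ does not depend on $k_j,\dots,k_T$, and $A_{j'}=0$ for $j'>j$. So the only new coordinate on which $P(k,y_{\cdot i})$ can depend is $y_{j,i}$. The terms $P(k,\zeta(y_{\cdot i'}))$ depend on no unrevealed coordinate, since $\zeta$ vanishes near $0$.

By \eqref{eq:iso}, every term of $G_i-\kappa\|z\|^2/2$ contains a cutoff. The function $s$ vanishes on unrevealed coordinates, so the terms with $\chi_\alpha$ or $\tilde\chi_e$ do not depend on them. If $p_e$ is unrevealed, then so is $q_e$, and $\chi_e=0$. If only $q_e$ is unrevealed, then $\chi_e$ does not depend on it. In that case $q_e$ enters the terms of $e$ only if $e$ has label $i$, and then the query reveals it.
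\end{proof}

\subsection{Complexity analysis}

It remains to rotate the problem at random, as in \cite{WS,CDHS}, and to rescale it.

\begin{proposition}\label{pro:hard}
There is a universal constant $C_2$ with the following property. For all $n,M,T,\beta$ as above, there are a dimension $d$ and random $C^2$ functions $F_1,\dots,F_n$ on $\R^d$, with average $\bar F$, such that:
\begin{itemize}
\item[a)] $\bar F(0)-\inf\bar F\le C_2T$, $\nabla^2\bar F\succeq-C_2I$, and each $F_i$ has curvature in $[-C_2\beta_-,\,C_2nM^2/\beta]$;
\item[b)] if $M=1$, then $\|\nabla F_i(x)-\nabla\bar F(x)\|\le C_2\sqrt n$ for all $i$ and $x$;
\item[c)] the output $\hat x$ of any algorithm with $N\le TnM/48$ evaluations satisfies $\|\nabla\bar F(\hat x)\|>\theta/4$ with probability at least $1/2$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $U:Z\to\R^d$ be a uniformly random linear isometry. Put
\[
\omega(x)=1-\Gamma(\eta\ln(1+\|x\|^2)),\qquad F_i(x)=\frac{1+\kappa}2\|x\|^2+\omega(x)g_i(U^*x).
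\]
We have $\|\nabla\omega\|\le C\eta/(1+\|x\|)$ and $\|\nabla^2\omega\|\le C\eta/(1+\|x\|)^2$. Uniformly in $\eta$, the function $g_i$ grows at most quadratically and $\nabla g_i$ at most linearly. So, up to $o(1)$, $\nabla^2F_i$ is a convex combination of $(1+\kappa)I$ and $\nabla^2\phi_i\oplus(1+\kappa)I$. The same holds for the averages. Also $\bar F(0)=0$ and $\bar F(x)\ge\omega(x)\phi(U^*x)$. Thus a) follows from Lemma~\ref{lem:curv}.

If $M=1$ there are no edges, and $g_i-g_{i'}=P(k,y_{\cdot i})-P(k,y_{\cdot i'})$. This difference is at most $C\sqrt n\|z\|$ in absolute value, and its gradient has norm at most $C(\beta+\sqrt n)$. This proves b).

For c), note that $\langle\nabla\phi(z),z\rangle\ge\|z\|^2-C'\|z\|$ with $C'$ independent of $\eta$. Hence
\[
\langle\nabla\bar F(x),x\rangle\ge\|x\|^2-C'\|x\|-o(1)(1+\|x\|)\|x\| .
\]
For small $\eta$ this gives $\|\nabla\bar F(x)\|\ge1$ whenever $1+\|x\|^2\ge\exp(1/\eta)$. Near any other point $\omega=1$, so $U^*\nabla\bar F(x)=\nabla\phi(U^*x)$. By Lemmas~\ref{lem:large} and~\ref{lem:curv}, $\|\nabla\bar F(x)\|>\theta/4$ there if the coordinate $k_T$ of $U^*x$ is at most $1$. Fix an $\eta$ that is small enough for all of the above; it does not depend on $d$.

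Run the algorithm against a modified oracle. It first updates the revealed set, and then replaces the unrevealed coordinates of $U^*x$ by zero in the definition of $F_i$. Each query, and the output, is then a function of the algorithm's random bits and of the previously revealed columns of $U$. Conditionally on these, each other column, normalized, is uniform on the unit sphere of a subspace of dimension at least $d-\dim Z$.

Thus, for a query or output with $\|x\|\le\exp(1/\eta)$, a given unrevealed coordinate of $U^*x$ has absolute value at least $\tau$ with probability at most
\[
\frac{Mn^M\exp(2/\eta)}{\tau^2(d-\dim Z)} .
\]
For large $d$, with probability at least $1/2$, this happens for no coordinate and none of the at most $N+1$ points. On this event the modified and the true oracle give the same answers. For $\|x\|\le\exp(1/\eta)$ this is Lemma~\ref{lem:chain}, and near larger points $\omega=0$. Since $N<Th$, the coordinate $k_T$ is never revealed. This proves c).
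\end{proof}

\begin{theorem}\label{thm:lower}
There are universal constants $c_0,C_3>0$ with the following property. Let $0<l\le\hl\le L$ and $l\Delta\ge C_3\eps^2$. Consider an algorithm that makes at most
\[
c_0\big(n+\Qfs\Delta/\eps^2\big)\qquad\text{or}\qquad c_0\big(\sigma^2/\eps^2+\Qst\Delta/\eps^2\big)
\]
evaluations, in the finite-sum or the stochastic model respectively. Then there is a problem of that model, in some finite dimension, satisfying \eqref{eq:class} and $f(0)-\inf f\le\Delta$, on which the output has $\|\nabla f(\hat x)\|>\eps$ with probability at least $1/2$. In the stochastic model one can even take $\|\nabla F(x;\xi)-\nabla f(x)\|\le\sigma$ for all $x$ and $\xi$.
\end{theorem}

\begin{proof}
It suffices to give a random problem for each term separately.

\emph{The term $n$.} Take $F(x;i)=L\|x\|^2/2+4\eps\sqrt n\,s_ix_i$ on $\R^n$, with independent random signs $s_i$. The gap is $8\eps^2/L\le\Delta$, and $\|\nabla F-\nabla f\|\le4\eps\sqrt n$. After at most $n/2$ evaluations, at least $n/2$ signs are unseen. With probability at least $1/2$, at least half of them satisfy $s_i\hat x_i\ge0$. Then $\|\nabla f(\hat x)\|\ge2\eps$.

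\emph{Finite sums.} Put $\eps'=4\eps/\theta$, $\lambda=\min\{l,L_n\}$ and $\beta=nL_n/L\in[1,\sqrt n]$. Let $T=\lfloor\lambda\Delta/(C_2\eps')^2\rfloor$, and let $M\ge1$ be any integer with $\lambda M^2\le L_n$. If $T\ge1$, take the functions of Proposition~\ref{pro:hard} and set
\begin{equation}\label{eq:scale}
F(x;i)=\frac{C_2\eps'^2}\lambda\,F_i\Big(\frac{\lambda x}{C_2\eps'}\Big).
\end{equation}
Gradients are multiplied by $\eps'$ and Hessians by $\lambda/C_2$. The gap is at most $\Delta$, and $f$ has lower curvature $\lambda\le l$. The upper curvature of the summands is at most $\lambda nM^2/\beta\le L$. Their lower curvature is at most $\lambda\le\hl$ if $\beta=1$, and at most $\lambda\beta M^2\le nL_n^2/L=\hl$ if $\beta>1$.

So more than $TnM/48$ evaluations are needed. For $M=\lfloor\sqrt{L_n/\lambda}\rfloor$, this is $\Omega(\Qfs\Delta/\eps^2)$. If $T=0$ and $C_3=(4C_2/\theta)^2$, then $\lambda=L_n<l$. In that case $\Qfs\Delta/\eps^2=n\lambda\Delta/\eps^2\le C_3n$, and the first problem suffices.

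\emph{The stochastic model.} An algorithm for this model can be run on a finite sum by drawing uniform indices. The case $n=1$ has no noise and gives $\Omega(\sqrt{Ll}\,\Delta/\eps^2)$. Next let $n=\lfloor\sigma^2/(C_2\eps')^2\rfloor$, where we may assume $C_2\ge1$. If $n=0$, then $\sigma=\cO(\eps)$ and the noiseless bound suffices. If $n\ge1$, use the first problem and \eqref{eq:scale} with $M=1$. By Proposition~\ref{pro:hard}b), both have $\|\nabla F-\nabla f\|\le\sigma$. Together they give $\Omega(n+n\lambda\Delta/\eps^2)$. Since $n\lambda\ge\min\{nl,\sqrt{nL\hl}\}$ and $n\asymp\sigma^2/\eps^2$, the claim follows.
\end{proof}

For $n=1$, the theorem shows that the leading term $\sqrt{Ll}\,\Delta/\eps^2$ of \cite{LOZ} is optimal among all randomized algorithms. A single tree gives the convex case.

\begin{theorem}\label{thm:convex}
Let $0\le\hl\le L$ and $L\Delta\ge8\eps^2$. Consider finite sums with convex $f$, gap at most $\Delta$, and summands of curvature in $[-\hl,L]$. In the sense of Theorem~\ref{thm:lower}, every algorithm needs $\Omega(n+n\sqrt{L_n\Delta}/\eps)$ evaluations. For $\hl=L$ this is $\Omega(n+n^{3/4}\sqrt{L\Delta}/\eps)$.
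\end{theorem}

\begin{proof}
The first problem in the previous proof is convex and gives the term $n$. For the other term take $T=1$ and $\phi_i=\frac12\|z\|^2+G_i-\gamma y_{1,i}/2$. Correspondingly, $V=0$ and $D(k,u)=-\gamma u_1/2$ in $\phi^\circ$. By the proof of Lemma~\ref{lem:curv}, $\nabla^2\phi\succeq I/2$ for small $\eta$, and the same holds for each $\phi_i$ if $\beta=1$. The other curvature bounds are unchanged, and $\phi\ge-C$ by \eqref{eq:trace}.

The argument following \eqref{eq:tests}, with $\pi=0$ and $\psi=8\theta$, shows that $\|\nabla\phi^\circ\|\le\theta/2$ forces $c_1>1/4$. After at most $nM/48$ queries, the count in Lemma~\ref{lem:chain} gives $c_1\le1/8$ at every point whose unrevealed coordinates are smaller than $\tau$. So parts a) and c) of Proposition~\ref{pro:hard} hold with the same proof. Now $\bar F$ is convex, and so is each $F_i$ if $\beta=1$.

Let $\lambda=(C_2\eps')^2/\Delta$ and $\beta=nL_n/L$. If $\lambda\le L_n$, apply \eqref{eq:scale} with $M=\lfloor\sqrt{L_n/\lambda}\rfloor$. Otherwise the claimed bound is $\cO(n)$.
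\end{proof}

\section{Concluding remarks}\label{sec:end}

Under \eqref{eq:class}, the dimension-free complexity in the stochastic model is $\Theta(\Qst\Delta/\eps^2)$ for small $\eps$. For finite sums it is $\Theta(\Qfs\Delta/\eps^2)$ for small $\eps$ when $\hl=l$, $\hl=L$ or $l\ge L_n$. In these cases, not knowing the parameters costs only a universal factor in the leading term.

Three questions remain. First, for finite sums with $l<\hl<L$ and $l<L_n$, our upper bound can exceed the lower bound. A solver as in (F3) with $b=n+n\sqrt{L_n/\lambda}$ would close this gap through Lemma~\ref{lem:step}. Second, the additive terms in Theorems~\ref{thm:upper} and~\ref{thm:pf} carry logarithmic factors that we have not optimized, and these terms dominate for convex problems. Third, our hard problems live in very high dimension, and we do not know the smallest dimension in which the lower bounds hold.

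\end{document}
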